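# SDPipe Revisited: A Short Convergence Proof for Group-synchronized SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SDPipe trains a model on $N$ pipelines and lets each stage average its replicas within changing groups. Its convergence theorem requires the groups of any $P$ consecutive iterations to connect the replicas. The usual route to such a theorem first shows that products of averaging matrices contract, and then carries the gradients through those products. We replace both steps by one elementary deterministic lemma. This gives a short, self-contained proof for the published recursion, in which every worker takes a gradient step at each iteration. We assume a smooth objective bounded below and independent unbiased gradients of bounded variance. The original learning-rate condition and constants are recovered from a stronger bound whose constants are polynomial in $N$ and $P$. We also treat the variant in which only group members take steps. There the original bound holds for a fixed group size and a stagewise variance bound, but it can fail when group sizes vary.

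## 1 INTRODUCTION

Pipeline-parallel training splits a model into $M$ stages and replicates the resulting pipeline $N$ times. Averaging all replicas of a stage after every step makes each worker wait for the slowest. SDPipe, due to Miao et al. [11], instead averages within temporary groups and requires recent groups to form a connected graph. Theorem 1 of [11] shows that this suffices for nonconvex SGD to converge at the usual rate, up to an error caused by disagreement among the replicas.

The work in such a theorem lies in bounding the disagreement. The simplest route we know has three parts: derive a contraction factor from connectivity [12], propagate the gradient perturbations through the contraction [1, 7, 9], and insert the result into the descent inequality for SGD [15].

In this paper, we show that no contraction factor is needed. We compare the disagreement with the *movement* of the replicas relative to their mean, using two observations.

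**Movement is paid for by gradients.** Group averaging is an orthogonal projection. The total squared movement therefore telescopes to an inner product of the gradients with the disagreement.

**Disagreement requires movement.** Follow one scalar parameter for $P$ iterations. Each replica sweeps out an interval, and the intervals of two replicas meet whenever they share a group. By connectivity, the replicas can be no farther apart than the total distance they have travelled.

Together these bound the total disagreement by the total gradient norm on every sample path. The proof uses no matrix products, eigenvalues, geometric series or auxiliary norms, and it invokes no result from the cited papers. It works one parameter at a time, so different schedules at different stages cost nothing.

**Scope.** We analyze recursion (1) of [11], which has no stale gradients. That paper defers its proof and its "commonly used assumptions" to a supplement that we could not consult. We use the standard assumptions of Wang and Joshi [15], whose theorem has the same form, and state them in Section 3.1. Section 3 contains the entire proof. Section 4 examines a second reading of the recursion, in which workers outside the current group are idle.

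## 2 BACKGROUND & RELATED WORK

### 2.1 Analyses through Contraction

**From connectivity to contraction.** Nedić and Ozdaglar [13] bound the entries of long products of averaging matrices. The exponential constants $t_1,t_2$ of [11] have the form of their estimate. Nedić et al. [12] obtain a polynomial contraction factor by tracking the variance, sorting the values, and locating the first communication across each cut. Theirs is the closest predecessor of our use of connectivity.

**From contraction to convergence.** Wang and Joshi [15] treat periodic averaging with a fixed matrix. Koloskova et al. [7], Lu et al. [9] and Even et al. [5] allow changing matrices and assume contraction over a window. Alghunaim [1], studying gradient tracking for convex objectives, avoids unrolling over windows. His analysis still assumes contraction, and it uses a norm defined by an infinite series of matrix products.

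These works cover more general averaging weights than ours, and we do not claim to improve their rates. Our descent step is the standard one, as in [7, 15]. Stale gradients in pipelines are a separate issue, studied by Ilin and Richtárik [6].

### 2.2 Averaging as Projection

It is well known that averaging over a set is an orthogonal projection [4, 8]. Controlling the distance to an intersection by the displacements of successive projections is a classical device [2], also used for stochastic methods with cyclic constraint projections [14]. Unions of intervals on the line appear in Chazelle's analysis of averaging systems [3]. Our contribution is to apply these ideas directly to the SGD trajectory and sum over time, which removes the intermediate contraction estimate.

## 3 PROOF DESIGN

### 3.1 Training Model

Let $F:\mathbb R^d\to\mathbb R$ be the objective, with its coordinates partitioned into $M$ stages. At iteration $k$, pipeline $i$ holds a model $x_k^i$ and computes a stochastic gradient $g_k^i$. These vectors are the columns of the $d\times N$ matrices $X_k$ and $G_k$. Write $X_k^j$ and $G_k^j$ for the rows belonging to stage $j$. With learning rate $\gamma>0$, the update is

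$$
X_{k+1}^j=(X_k^j-\gamma G_k^j)\,W_k^j. \tag{1}
$$

The matrix $W_k^j$ replaces the columns in a group $\mathcal S_k^j\subseteq\{1,\dots,N\}$ by their mean and leaves the others unchanged. Several disjoint groups at once are also allowed.

All pipelines start at the same point $u_1$. We set

$$
u_k=\frac1N\sum_{i=1}^N x_k^i,\qquad Y_k=X_k-u_k\mathbf 1^{\top}.
$$

Thus $Y_k$ records the disagreement, and $Y_1=0$. Norms are Euclidean or Frobenius. The symbol $\mathbb E_k$ denotes expectation given the history, including $X_k$, before the gradients of iteration $k$ are drawn.

**Assumption 1 (Sync-graph connectivity).** *For every stage and any $P$ consecutive iterations, join two workers if they share a group in one of those iterations. The resulting graph on the $N$ workers of the stage is connected.*

**Assumption 2 (Objective and gradients).** *The gradient $\nabla F$ is $L$-Lipschitz and $F\ge F_{\inf}$. Given the history, $g_k^1,\dots,g_k^N$ are independent and satisfy*

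$$
\mathbb E_k\,g_k^i=\nabla F(x_k^i),\qquad \mathbb E_k\|g_k^i-\nabla F(x_k^i)\|^2\le\sigma^2 .
$$

The groups may be random and may depend on the gradients, provided Assumption 1 holds on each sample path. The dependence of $\sigma^2$ on the mini-batch size plays no role.

### 3.2 Convergence Guarantee

Put $\Delta=F(u_1)-F_{\inf}$. The theorem of [11] involves two bounds $n_1,n_2$ on the group sizes and the constants

$$
\eta=\frac{n_2\gamma}{N},\qquad
t_1=4N\left(\frac{1+n_1^{NP}}{1-n_1^{-NP}}\right)^2,\qquad
t_2=(1-n_1^{-NP})^{2/(NP)}.
$$

We abbreviate $C=\frac1{1-t_2}+\frac2{(1-\sqrt{t_2})^2}$.

The inequalities in [11] make $n_1$ the lower bound on group size, while the accompanying text makes it the upper bound. We cover both conventions by allowing any $n_1\ge2$ and $1\le n_2\le N$. For $n_1=1$, the constant $t_1$ is undefined.

**Theorem 1 (Convergence of SDPipe [11]).** *Consider (1) under Assumptions 1 and 2. If*

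$$
\eta L+\frac{2MN^3\eta^2L^2t_1}{n_2^2}\,C\le1, \tag{2}
$$

*then for every $K\ge1$,*

$$
\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(u_k)\|^2\Big]\le
\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{n_2}+\frac{2M\eta^2L^2\sigma^2N^3n_1t_1}{n_2^3}\,C. \tag{3}
$$

We deduce it from a stronger statement that involves neither $M$ nor the group sizes. Let

$$
\tau=\tfrac12N^2(P-1)^2 .
$$

**Theorem 2 (Polynomial constants).** *Consider (1) under Assumptions 1 and 2. If $\gamma L+\gamma^2L^2\tau^2\le1$, then for every $K\ge1$,*

$$
\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(u_k)\|^2\Big]\le
\frac{2\Delta}{\gamma K}+\frac{\gamma L\sigma^2}{N}+\gamma^2L^2\tau^2\sigma^2. \tag{4}
$$

For $P=1$, this is the usual bound for fully synchronous SGD.

### 3.3 Disagreement Bound

**Lemma 3.** *Under Assumption 1, for arbitrary matrices $G_k$ in (1),*

$$
\sum_{k=1}^K\|Y_k\|^2\le\gamma^2\tau^2\sum_{k=1}^K\|G_k\|^2 .
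$$

*Proof.* Both sides are sums over rows, so fix one row. Let $y_k,r_k\in\mathbb R^N$ be that row of $Y_k$ and of $G_k$, and let $W_k$ be the averaging matrix of its stage. Set

$$
V=\sum_{k=1}^K\|y_k\|^2,\qquad R=\sum_{k=1}^K\|r_k\|^2,\qquad D=\sum_{k=1}^{K-1}\|y_{k+1}-y_k\|^2 .
$$

**Step A: Bounding the movement.** Let $J=\mathbf 1\mathbf 1^\top/N$. Since $W_kJ=JW_k=J$, equation (1) gives $y_{k+1}=(y_k-\gamma r_k)(W_k-J)$. The matrix $W_k-J$ is the orthogonal projection onto the mean-zero vectors that are constant on each group. Hence $y_k-\gamma r_k-y_{k+1}$ is orthogonal to $y_{k+1}$, which says that

$$
\|y_{k+1}-y_k\|^2=\|y_k\|^2-\|y_{k+1}\|^2-2\gamma\langle r_k,y_{k+1}\rangle .
$$

Summing, and using $y_1=0$ and Cauchy–Schwarz, we get

$$
D\le2\gamma\sqrt{RV}. \tag{5}
$$

**Step B: Bounding the disagreement.** Fix $k$ and put $s=\max\{1,k-P+1\}$. Let $I_i$ be the smallest interval containing $y_s(i),\dots,y_k(i)$.

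If $k\le P$, every $I_i$ contains $y_1(i)=0$. If $k>P$, two workers that share a group at an iteration $l\in\{k-P,\dots,k-1\}$ have equal entries in $y_{l+1}$, so their intervals meet. In both cases $I=\bigcup_iI_i$ is an interval, in the second case by Assumption 1. Its length satisfies

$$
|I|\le\sum_{i=1}^N\sum_{l=s}^{k-1}|y_{l+1}(i)-y_l(i)| ,
$$

and this sum has at most $N(P-1)$ terms. Let $c$ be the midpoint of $I$. The entries of $y_k$ lie in $I$ and have mean zero, so

$$
\|y_k\|^2\le\|y_k-c\mathbf 1\|^2\le\frac N4|I|^2\le\frac{N^2(P-1)}4\sum_{l=s}^{k-1}\|y_{l+1}-y_l\|^2 .
$$

Each $l$ occurs for at most $P-1$ values of $k$. Summing over $k$ gives $V\le\tau D/2$. With (5), this yields $V\le\gamma\tau\sqrt{RV}$, that is, $V\le\gamma^2\tau^2R$. ∎

### 3.4 Descent and Constants

*Proof of Theorem 2.* Let $H_k=\mathbb E_kG_k$, whose columns are $\nabla F(x_k^i)$. Let $\bar g_k$ and $\bar h_k$ be the means of the columns of $G_k$ and $H_k$. By induction, Assumption 2 makes all iterates square integrable, so the expectations below are finite.

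Averaging preserves the mean, so $u_{k+1}=u_k-\gamma\bar g_k$. Smoothness gives

$$
\mathbb E_kF(u_{k+1})\le F(u_k)-\gamma\langle\nabla F(u_k),\bar h_k\rangle+\tfrac12\gamma^2L\,\mathbb E_k\|\bar g_k\|^2. \tag{6}
$$

Apply $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ with $p=\nabla F(u_k)$ and $q=\nabla F(x_k^i)$, and sum over $i$. The Lipschitz bound gives

$$
2N\langle\nabla F(u_k),\bar h_k\rangle\ge N\|\nabla F(u_k)\|^2+\|H_k\|^2-L^2\|Y_k\|^2. \tag{7}
$$

Independence, the variance bound and $N\|\bar h_k\|^2\le\|H_k\|^2$ give

$$
N\,\mathbb E_k\|\bar g_k\|^2\le\|H_k\|^2+\sigma^2,\qquad
\mathbb E_k\|G_k\|^2\le\|H_k\|^2+N\sigma^2. \tag{8}
$$

Multiply (6) by $2N/\gamma$, insert (7) and the first bound in (8), and sum the expectations over $k\le K$:

$$
N\sum_k\mathbb E\|\nabla F(u_k)\|^2\le\frac{2N\Delta}\gamma+K\gamma L\sigma^2-(1-\gamma L)\sum_k\mathbb E\|H_k\|^2+L^2\sum_k\mathbb E\|Y_k\|^2 .
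$$

By Lemma 3 and the second bound in (8), the last term is at most

$$
\gamma^2L^2\tau^2\Big(\sum_k\mathbb E\|H_k\|^2+KN\sigma^2\Big).
$$

The total coefficient of $\sum_k\mathbb E\|H_k\|^2$ is then $\gamma L+\gamma^2L^2\tau^2-1\le0$. Drop that term and divide by $NK$. ∎

*Proof of Theorem 1.* We have $C\ge1$ and $\tau\le(NP)^2/2\le2^{NP}$. Since $n_1\ge2$, it follows that $t_1\ge4\cdot4^{NP}\ge\max\{4,\tau^2\}$.

The second term of (2) equals $2MNC\gamma^2L^2t_1$, so (2) implies $\gamma^2L^2t_1\le\frac12$. Therefore $\gamma L\le\frac12$ and $\gamma^2L^2\tau^2\le\frac12$, and Theorem 2 applies.

Now compare (4) with (3). The first term of (4) is no larger, because $\eta\le\gamma$. The second terms are equal. The third term of (3) equals $2MC\,(Nn_1/n_2)\,\gamma^2L^2t_1\sigma^2$, which is at least $\gamma^2L^2\tau^2\sigma^2$. ∎

## 4 IDLE WORKERS

In [11], $G_k^j$ is defined to contain the gradient of each worker, as above. However, the factor $n_2/N$ in $\eta$ suggests a variant in the spirit of partial reduce [10], in which only the current group takes a step. This section treats that variant and is not needed for Theorem 1.

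### 4.1 Convergence with Idle Workers

Before the gradients of iteration $k$ are drawn, let each stage choose a set of *active* workers. The columns of $G_k^j$ belonging to the other workers are replaced by zero.

**Proposition 4 (Partial activity).** *Let Assumptions 1 and 2 hold, and let each stage always have between $a\ge1$ and $b$ active workers. Suppose the stage-$j$ block of each gradient has conditional variance at most $\sigma_j^2$, where $\sum_j\sigma_j^2\le\sigma^2$. If $\gamma L+\gamma^2L^2\tau^2\le1$, then*

$$
\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(u_k)\|^2\Big]\le
\frac{2N\Delta}{a\gamma K}+\frac ba\Big(\frac{\gamma L\sigma^2}{N}+\gamma^2L^2\tau^2\sigma^2\Big).
$$

*In particular, if $a=b=n_1=n_2\ge2$, then (2) implies (3).*

*Proof.* Let $G_k$ be the matrix after zeroing, and put $H_k=\mathbb E_kG_k$. Lemma 3 and (6) are unchanged.

Apply the identity preceding (7) to the stage-$j$ blocks of $\nabla F(u_k)$ and $\nabla F(x_k^i)$, and sum over the active pairs $(j,i)$. Each stage occurs at least $a$ times, and the squared differences sum to at most $L^2\|Y_k\|^2$. Thus (7) holds with $a\|\nabla F(u_k)\|^2$ in place of $N\|\nabla F(u_k)\|^2$.

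Since $\mathbb E_k\|G_k-H_k\|^2\le b\sigma^2$, both bounds in (8) hold with $b\sigma^2/N$ in place of $\sigma^2$. Sum as before and divide by $aK$.

When $a=b=n_2$, the first term is $2\Delta/(\eta K)$ and the others are those of (4). The comparison in the proof of Theorem 1 then applies. ∎

### 4.2 Varying Group Sizes

**Proposition 5 (Counterexample).** *If only group members are active and group sizes vary, then (3) can fail under Assumptions 1 and 2 and condition (2). This happens with one stage and a deterministic schedule, under either convention for $n_1,n_2$.*

*Proof.* Take $F(x)=1-\cos x$ on $\mathbb R$ and $u_1=0$, so that $L=1$ and $\Delta=0$. Let $N=1000$, let $T\ge N$ be an integer, and put $\gamma=N/(2T)$ and $K=2T$.

For the first $T$ iterations, the group consists of all workers. Afterwards it cycles through $\{1,2\},\{2,3\},\dots,\{N-1,N\}$. Assumption 1 holds with $P=N-1$, and $\{n_1,n_2\}=\{2,N\}$.

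The map $\phi(z)=z-\gamma\sin z$ is an odd increasing bijection of $[-\pi,\pi]$. Define $z_{T+1}=\pi/2$ and $z_k=\phi^{-1}(z_{k+1})$. Let $g_k^i=\sin x_k^i+\xi_k^i$, with independent noises as follows. For $k\le T$, the noise $\xi_k^i$ takes each of the values $\pm Nz_{k+1}/\gamma$ with probability $1/(2NT)$ and is zero otherwise. For $k>T$, it is zero. Assumption 2 holds with

$$
\sigma^2=\frac{N\pi^2}{\gamma^2T}=\frac{2\pi^2}{\gamma}.
$$

With probability $(1-\frac1{NT})^{NT-1}\ge1/e$, exactly one noise is nonzero. If it occurs at iteration $k$, then $u_{k+1}=\pm z_{k+1}$, and hence $u_{T+1}=\pm\pi/2$. Each later iteration moves the mean by at most $2\gamma/N=1/T$. On this event, $|\nabla F(u_l)|\ge\cos1$ for $T<l\le2T$. The left side of (3) is therefore at least $\cos^2(1)/(2e)>0.05$.

As $T\to\infty$, we have $\gamma\to0$, so (2) eventually holds. The right side of (3) is $2\pi^2/N+O(\gamma)$, which is eventually below $0.02$. ∎

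The noise law in this example depends on time, but that is inessential. Add a noiseless coordinate $w$ with objective term $w^2/2$ and an arbitrarily small positive initial value. It decreases strictly during the first $T$ iterations and never returns to those values. The noise law can then be written as a fixed function of $w$, at an arbitrarily small cost in $\Delta$.

## 5 CONCLUSIONS

We proved the SDPipe convergence theorem for its published recursion under standard smoothness and noise assumptions, and replaced its exponential constants by polynomial ones. Connectivity enters only through the fact that a connected union of intervals is no longer than the sum of their lengths. The same lemma handles idle workers under a stagewise variance bound. In that variant, the original estimate survives for a fixed group size and needs a correction when sizes vary.

## REFERENCES

[1] Sulaiman A. Alghunaim. 2026. Stochastic Gradient Tracking over Time-Varying Networks: One-Step Lyapunov Analysis. arXiv:2608.16271.

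[2] Heinz H. Bauschke and Jonathan M. Borwein. 1996. On Projection Algorithms for Solving Convex Feasibility Problems. *SIAM Review* 38, 3, 367–426.

[3] Bernard Chazelle. 2019. A Sharp Bound on the s-Energy and Its Applications to Averaging Systems. *IEEE Trans. Autom. Control* 64, 10.

[4] Alexandros G. Dimakis, Soummya Kar, José M. F. Moura, Michael G. Rabbat, and Anna Scaglione. 2010. Gossip Algorithms for Distributed Signal Processing. arXiv:1003.5309.

[5] Mathieu Even, Anastasia Koloskova, and Laurent Massoulié. 2024. Asynchronous SGD on Graphs: a Unified Framework for Asynchronous Decentralized and Federated Optimization. In *AISTATS*. arXiv:2311.00465.

[6] Ivan Ilin and Peter Richtárik. 2026. Demystifying Pipeline Parallelism: First Theory for PipeDream. arXiv:2606.03498.

[7] Anastasia Koloskova, Nicolas Loizou, Sadra Boreiri, Martin Jaggi, and Sebastian U. Stich. 2020. A Unified Theory of Decentralized SGD with Changing Topology and Local Updates. In *ICML*. arXiv:2003.10422.

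[8] Nicolas Loizou and Peter Richtárik. 2019. Revisiting Randomized Gossip Algorithms: General Framework, Convergence Rates and Novel Block and Accelerated Protocols. arXiv:1905.08645.

[9] Yucheng Lu, Jack Nash, and Christopher De Sa. 2020. MixML: A Unified Analysis of Weakly Consistent Parallel Learning. arXiv:2005.06706.

[10] Xupeng Miao, Xiaonan Nie, Yingxia Shao, Zhi Yang, Jiawei Jiang, Lingxiao Ma, and Bin Cui. 2021. Heterogeneity-Aware Distributed Machine Learning Training via Partial Reduce. In *SIGMOD*. 2262–2270.

[11] Xupeng Miao, Yining Shi, Zhi Yang, Bin Cui, and Zhihao Jia. 2023. SDPipe: A Semi-Decentralized Framework for Heterogeneity-aware Pipeline-parallel Training. *PVLDB* 16, 9, 2354–2363.

[12] Angelia Nedić, Alex Olshevsky, Asuman Ozdaglar, and John N. Tsitsiklis. 2009. On Distributed Averaging Algorithms and Quantization Effects. *IEEE Trans. Autom. Control* 54, 11, 2506–2517.

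[13] Angelia Nedić and Asuman Ozdaglar. 2009. Distributed Subgradient Methods for Multi-Agent Optimization. *IEEE Trans. Autom. Control* 54, 1, 48–61.

[14] Mengdi Wang and Dimitri P. Bertsekas. 2015. Incremental Constraint Projection Methods for Variational Inequalities. *Math. Program.* 150, 321–363.

[15] Jianyu Wang and Gauri Joshi. 2018. Cooperative SGD: A Unified Framework for the Design and Analysis of Communication-Efficient SGD Algorithms. arXiv:1808.07576.
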